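\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ep}{\mbox{\scriptsize\textcircled{$\dagger$}}}
\newcommand{\rg}{\mathscr{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Ot}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Dual Core-EP Generalized Inverses of Arbitrary Order:\\ Existence, Staircase Decomposition and Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
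\maketitle

\begin{abstract}
Let $A$ be a singular real matrix of index $m$. Sitha, Sahoo and Thome characterized the dual matrices $A+\epsilon B$ whose core-EP equations with exponent $m$ are solvable. We extend their theorem to every exponent $k\ge m$ and to dual numbers of every order $d$, hyper-dual numbers included. The exponent $(d+1)m$ always works, and no smaller one works for a generic infinitesimal part. For a single dual unit with $\epsilon^{d+1}=0$, we then determine when the dual inverse comes from real matrices. A dual matrix of order $d$ is the Taylor polynomial of an analytic family with index at most $k$ and analytic core-EP inverse if and only if it extends to a dual matrix of order $kd$ whose equations with exponent $k$ are solvable. This is also equivalent to a unitary staircase decomposition. The order $kd$ is the least possible for every $A$, except when all Jordan blocks of $A$ at zero have size $k$. In that case the order $d$ suffices.
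\end{abstract}

\section{Introduction}

Dual numbers are the expressions $a+\epsilon b$ with $a,b$ real and $\epsilon^2=0$. They carry a quantity together with its derivative, which explains their role in kinematics and in automatic differentiation. Higher derivatives are handled by imposing $\epsilon^{d+1}=0$ instead, or by taking several dual units, as in the hyper-dual numbers \cite{FA}. Two questions therefore arise for a generalized inverse of a dual matrix. The first is whether it exists. The second is whether it records the derivatives of the corresponding inverse of a real matrix function.

The first question has received much attention. Udwadia et al.\ \cite{UPF} showed that the dual Moore--Penrose inverse may fail to exist. Wang and Gao \cite{WG} treated the dual core inverse, and Zhong and Zhang \cite{ZZ} the dual Drazin inverse. Wang et al.\ \cite{WJLW} obtained a dual core-nilpotent decomposition and showed that the dual index lies between $m$ and $2m$, where $m$ is the index of the standard part. This led to the weak dual Drazin inverse \cite{WLJL}, which always exists. Verma et al.\ \cite{VKST} studied group inverses over dual numbers with several units. In rings, the core inverse and the $(b,c)$-inverse of a sum with a radical element were characterized by Li, Chen and Xu \cite{LCX} and by Zhou and Thome \cite{ZT}, respectively.

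Sitha, Sahoo and Thome \cite{SST} carried the core-EP inverse \cite{PM} over to dual matrices. Their main theorem, recalled below as Theorem \ref{thm:SST}, is an existence criterion for the dual core-EP generalized inverse (DCEPGI) when $\epsilon^2=0$ and the exponent in the defining equations is $m$.

For real matrix functions, differentiability of the Drazin inverse was studied by Campbell \cite{Ca}, and continuity of the core-EP inverse by Gao, Chen and Patr\'icio \cite{GCP}. Such results start from a given real family. The second question goes the other way: only dual data are given, and a real family has to be found. The criterion of \cite{SST} does not decide this, since $A+\epsilon B$ can have a DCEPGI while every real family $A+tB+o(t)$ has an unbounded core-EP inverse. Greenberg's approximation theorem \cite{Gr} implies that a solution of sufficiently high order agrees to order $d$ with a real analytic one, but it does not say which order is needed. To our knowledge, that order has not been determined before.

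Let the standard part $A$ be singular of index $m$, and let $k\ge m$. Our contributions are the following.
\begin{itemize}
\item The criterion of \cite{SST} is extended to every exponent $k$ and to dual algebras of every order $d$ (Theorem \ref{thm:exist}). The least admissible exponent is at most $(d+1)m$, with equality for a generic infinitesimal part (Theorem \ref{thm:index}). For $\epsilon^2=0$, the exact number of conditions for existence is found (Theorem \ref{thm:codim}).
\item For one dual unit, the main result (Theorem \ref{thm:main}) shows that three properties of a dual matrix of order $d$ are equivalent. They are the solvability of the equations with exponent $k$ for some extension of order $kd$, a staircase decomposition with $k$ steps, and realization by an analytic family with index at most $k$ and analytic core-EP inverse.
\item The least order that can replace $kd$ is determined for every $A$. It is $d$ if all Jordan blocks of $A$ at zero have size $k$, and $kd$ otherwise (Theorem \ref{thm:sharp}).
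\end{itemize}
The first item uses standard methods and is close to the ring-theoretic work cited above. The main novelty lies in the other two, which are new already for $\epsilon^2=0$ and $k=m$.

Section 2 fixes the notation and collects auxiliary facts. Existence and the least exponent are treated in Section 3. Section 4 is devoted to the staircase decomposition and the main theorem. In Section 5 we prove optimality and relate the first-order DCEPGI to the real core-EP inverse. Section 6 closes with open problems.

\section{Preliminary results}

A \emph{dual algebra of order $d\ge1$} (a Weil algebra) is a finite-dimensional commutative real algebra $\W=\R\oplus\J$, where $\J$ is an ideal with $\J^d\ne0$ and $\J^{d+1}=0$. The basic examples are
\[
\D_d=\R[\epsilon]/(\epsilon^{d+1})\qquad\text{and}\qquad \R[\epsilon_1,\dots,\epsilon_d]/(\epsilon_1^2,\dots,\epsilon_d^2).
\]
Thus $\D_1$ is the ring of ordinary dual numbers. A matrix over $\W$ is written $\wh A=A+E$, where the \emph{standard part} $A$ is real and the \emph{infinitesimal part} $E$ has entries in $\J$. A square matrix over $\W$ is invertible exactly when its standard part is. We call $\wh U$ \emph{unitary} if $\wh U^T\wh U=I$.

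The range $\rg(\wh A)$ is regarded as a real vector space. If $M_1\in\W^{r\times r}$ is invertible, block elimination gives
\begin{equation}\label{eq:schur}
\dim\rg\left(\begin{bmatrix}M_1&M_2\\M_3&M_4\end{bmatrix}\right)=r\dim\W+\dim\rg(M_4-M_3M_1^{-1}M_2).
\end{equation}

Throughout the paper, $A\in\R^{n\times n}$ is singular, $m=\Ind(A)\ge1$ and $r=\rank(A^m)$. Blocks of size zero are allowed. We write $A^D$ for the Drazin inverse and $J_a$ for the nilpotent upper Jordan block of size $a$.

\begin{definition}
Let $\wh A\in\W^{n\times n}$ and $k\ge1$. A \emph{$k$-DCEPGI} of $\wh A$ is a matrix $\wh X\in\W^{n\times n}$ such that
\begin{equation}\label{eq:cep}
(\wh A\wh X)^T=\wh A\wh X,\qquad \wh A\wh X^2=\wh X,\qquad \wh X\wh A^{k+1}=\wh A^k .
\end{equation}
\end{definition}

The standard part of the last equation forces $k\ge m$. The DCEPGI of \cite{SST} is the case $\W=\D_1$, $k=m$. Over $\R$, these equations with $k\ge\Ind(A)$ define the core-EP inverse $A^{\ep}$.

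\begin{lemma}[\cite{Wa}]\label{lem:real}
There is a real orthogonal matrix $U$ such that
\begin{equation}\label{eq:real}
A=U\begin{bmatrix}T_1&T_2\\O&N\end{bmatrix}U^T,
\end{equation}
where $T_1\in\R^{r\times r}$ is nonsingular and $N$ is nilpotent of index $m$.
\end{lemma}

The next statement is the one we improve. It is not used in our proofs.

\begin{theorem}[{\cite[Theorem 3.3]{SST}}]\label{thm:SST}
Let $\wh A=A+\epsilon B\in\D_1^{n\times n}$ and $S=\sum_{i=1}^mA^{m-i}BA^{i-1}$. Then $\wh A$ has an $m$-DCEPGI if and only if
$\left(I-A^m(A^m)^{\ep}\right)S\left(I-(A^m)^{\ep}A^m\right)=O$.
\end{theorem}

The familiar block formula for the core-EP inverse is valid over any commutative ring.

\begin{lemma}\label{lem:block}
Over a commutative ring, consider $M=V\begin{bmatrix}M_1&M_2\\O&M_4\end{bmatrix}V^T$ with $V^TV=I$, $M_1$ invertible and $M_4$ nilpotent. The equations \eqref{eq:cep} for $M$ are solvable if and only if $M_4^k=O$. The only solution is then $V\diag(M_1^{-1},O)V^T$.
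\end{lemma}

\begin{proof}
We may take $V=I$. If $M_4^k=O$, then the lower block row of $M^k$ is zero. For $X=\diag(M_1^{-1},O)$ we get $MX=\diag(I,O)$, $MX^2=X$ and $(XM)M^k=M^k$.

Conversely, let $X$ be a solution. From $X=MX^2$ we get $X=M^jX^{j+1}$ for all $j$. Taking $j$ large shows that $X=\begin{bmatrix}X_1&X_2\\O&O\end{bmatrix}$. Symmetry of $MX$ gives $M_1X_2=O$, so $X_2=O$. The diagonal blocks of $XM^{k+1}=M^k$ give $X_1=M_1^{-1}$ and $M_4^k=O$.
\end{proof}

By a \emph{family} we mean a real matrix function $A(t)$ defined for real $t$ near $0$. All statements about families refer to sufficiently small $|t|$.

\begin{lemma}\label{lem:bounded}
Suppose that $A(t)\to A$ as $t\to0$ and that $A(t)^{\ep}$ is bounded. Then the $n-r$ eigenvalues of $A(t)$ that tend to $0$ are equal to $0$. In particular, $\rank(A(t)^k)=r$ whenever $\Ind(A(t))\le k$.
\end{lemma}

\begin{proof}
By the block formula, the reciprocal of each nonzero eigenvalue of $A(t)$ is an eigenvalue of $A(t)^{\ep}$. Hence the nonzero eigenvalues stay away from $0$, and the first claim follows from the continuity of eigenvalues. For $k\ge\Ind(A(t))$, the rank of $A(t)^k$ is the number of nonzero eigenvalues.
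\end{proof}

\section{Dual core-EP generalized inverses of arbitrary order}

In this section $\W$ is any dual algebra of order $d$. We first extend \eqref{eq:real} to $\W$, using the Riccati equation of an invariant subspace as in \cite{St}. For $\D_1$, related decompositions appear in \cite{WJLW} and \cite[Theorem 4.1]{SST}. The latter involves side conditions that are not needed here.

\begin{lemma}\label{lem:dec}
Every $\wh A=A+E\in\W^{n\times n}$ can be written as
\begin{equation}\label{eq:dec}
\wh A=\wh U\begin{bmatrix}\wh T_1&\wh T_2\\O&\wh N\end{bmatrix}\wh U^T,
\end{equation}
where $\wh U$ is unitary and the standard parts of $\wh U,\wh T_1,\wh T_2,\wh N$ are the matrices in \eqref{eq:real}. In particular, $\wh T_1$ is invertible and $\wh N^{(d+1)m}=O$.
\end{lemma}

\begin{proof}
Write $U^T\wh AU=\begin{bmatrix}\wh A_1&\wh A_2\\ \wh A_3&\wh A_4\end{bmatrix}$. The blocks have standard parts $T_1,T_2,O,N$. For an $(n-r)\times r$ matrix $Z$ with entries in $\J$, put
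\[
\Phi(Z)=\wh A_3+\wh A_4Z-Z\wh A_1-Z\wh A_2Z .
\]
Suppose that $\Phi(Z)$ has entries in $\J^j$, as it does for $Z=O$ and $j=1$. Then $\Delta=\sum_{i=0}^{m-1}N^i\Phi(Z)T_1^{-i-1}$ has entries in $\J^j$ and satisfies $\Delta T_1-N\Delta=\Phi(Z)$. Therefore
\[
\Phi(Z+\Delta)\equiv\Phi(Z)+N\Delta-\Delta T_1=O\pmod{\J^{j+1}}.
\]
After $d$ steps we reach $Z$ with $\Phi(Z)=O$. Set
\[
\wh U=U\begin{bmatrix}I&-Z^T\\Z&I\end{bmatrix}\begin{bmatrix}(I+Z^TZ)^{-1/2}&O\\O&(I+ZZ^T)^{-1/2}\end{bmatrix},
\]
where the inverse square roots are terminating binomial series. This matrix is unitary and has standard part $U$. The lower left block of $\wh U^T\wh A\wh U$ is $(I+ZZ^T)^{-1/2}\Phi(Z)(I+Z^TZ)^{-1/2}=O$. Finally, $\wh N^m$ has entries in $\J$, so its $(d+1)$-th power vanishes.
\end{proof}

We can now state the existence criterion. The resolvent in it is taken over the formal Laurent series in $z$ with coefficients in $\W$.

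\begin{theorem}\label{thm:exist}
Consider $\wh A=A+E\in\W^{n\times n}$ in the form \eqref{eq:dec}, and let $k\ge m$. Put $S=\wh A^k-A^k$ and $G=(A^k)^{\ep}$. The statements below are equivalent:
\begin{enumerate}[\rm(i)]
\item $\wh A$ has a $k$-DCEPGI;
\item $\wh N^k=O$;
\item $(I-A^kG)\,S\,(I+GS)^{-1}(I-GA^k)=O$;
\item $\dim\rg(\wh A^k)=r\dim\W$;
\item $(zI-\wh A)^{-1}$ has a pole of order at most $k$ at $z=0$.
\end{enumerate}
When they hold, the $k$-DCEPGI is unique, does not depend on $k$, and equals
\[
\wh A^{\ep}:=\wh U\diag(\wh T_1^{-1},O)\wh U^T .
\]
\end{theorem}

\begin{proof}
(i)$\Leftrightarrow$(ii) and the last assertion follow from Lemmas \ref{lem:block} and \ref{lem:dec}.

(ii)$\Leftrightarrow$(iv): Apply \eqref{eq:schur} to $\wh U^T\wh A^k\wh U$, whose Schur complement is $\wh N^k$.

(iii)$\Leftrightarrow$(iv): We work in the basis given by the real matrix $U$. In this basis,
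\[
A^k=\begin{bmatrix}T_1^k&K\\O&O\end{bmatrix},\qquad G=\begin{bmatrix}T_1^{-k}&O\\O&O\end{bmatrix},\qquad \wh A^k=\begin{bmatrix}M_1&M_2\\M_3&M_4\end{bmatrix},
\]
where $K$ is real and $M_1$ is invertible. Then $(I-A^kG)S=\begin{bmatrix}O&O\\M_3&M_4\end{bmatrix}$. Moreover,
\[
I+GS=\begin{bmatrix}T_1^{-k}M_1&T_1^{-k}(M_2-K)\\O&I\end{bmatrix},\qquad
(I+GS)\begin{bmatrix}O&-M_1^{-1}M_2\\O&I\end{bmatrix}=I-GA^k .
\]
Hence the left side of (iii) is $\diag(O,\,M_4-M_3M_1^{-1}M_2)$, and \eqref{eq:schur} applies.

(ii)$\Leftrightarrow$(v): The matrix $R_1=(zI-\wh T_1)^{-1}$ is a power series in $z$, while $R_2=(zI-\wh N)^{-1}=\sum_{j\ge0}z^{-j-1}\wh N^j$. Since
\[
\wh U^T(zI-\wh A)^{-1}\wh U=\begin{bmatrix}R_1&R_1\wh T_2R_2\\O&R_2\end{bmatrix},
\]
the order of the pole is the nilpotency index of $\wh N$.
\end{proof}

For $d=1$ we have $SGS=O$, so the factor $(I+GS)^{-1}$ can be dropped from (iii). Taking $k=m$ recovers Theorem \ref{thm:SST}. The expression in (iii) is the one used for core inverses in \cite[Theorem 3.1]{LCX}, applied to $\wh A^k$. The passage from core-EP inverses to core inverses of powers is due to Gao and Chen \cite{GC}.

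Let $\Ind(\wh A)$ denote the least $k$ for which $\wh A$ has a $k$-DCEPGI. By (iv), over $\D_1$ this is the dual index of \cite{WJLW}.

\begin{example}
For $\wh A=\begin{bmatrix}1&1\\ \epsilon&0\end{bmatrix}$ over $\D_1$ we have $m=1$, and the construction above gives
\[
\wh U=\begin{bmatrix}1&-\epsilon\\ \epsilon&1\end{bmatrix},\qquad
\wh U^T\wh A\wh U=\begin{bmatrix}1+\epsilon&1-\epsilon\\0&-\epsilon\end{bmatrix},\qquad
\wh A^{\ep}=\begin{bmatrix}1-\epsilon&\epsilon\\ \epsilon&0\end{bmatrix}.
\]
Here $\Ind(\wh A)=2$. Thus $\wh A$ has a $2$-DCEPGI but no DCEPGI in the sense of \cite{SST}.
\end{example}

\begin{theorem}\label{thm:index}
Consider $\wh A=A+E\in\W^{n\times n}$ and put $H=A^{m-1}(I-AA^D)$. Then
\[
m\le\Ind(\wh A)\le(d+1)m ,
\]
and the upper bound is attained if and only if $H(EH)^d\ne O$. For every singular $A$ and every $\W$, this holds for an open dense set of infinitesimal parts $E$.
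\end{theorem}

\begin{proof}
The bounds follow from Lemma \ref{lem:dec} and Theorem \ref{thm:exist}. By the core-nilpotent decomposition of $A$, the leading term of $R=(zI-A)^{-1}$ at $0$ is $z^{-m}H$, and $H\neq O$. Since $(zI-\wh A)^{-1}=\sum_{j=0}^dR(ER)^j$, its coefficient of $z^{-(d+1)m}$ is $H(EH)^d$. The criterion now follows from Theorem \ref{thm:exist}(v).

By polarization, a product of $d$ elements of $\J$ is a linear combination of $d$-th powers of elements of $\J$. So some $\omega\in\J$ has $\omega^d\ne0$. For $E=\omega H^T$ we get $H(EH)^d=\omega^dH(H^TH)^d\ne O$. Hence $E\mapsto H(EH)^d$ is a nonzero polynomial map, and its zero set is closed and nowhere dense.
\end{proof}

For ordinary dual matrices, the conditions for existence can be counted exactly.

\begin{theorem}\label{thm:codim}
Let $\lambda_1,\dots,\lambda_p$ be the sizes of the Jordan blocks of $A$ at zero, and let $k\ge m$. The matrices $B$ for which $A+\epsilon B\in\D_1^{n\times n}$ has a $k$-DCEPGI form a subspace of $\R^{n\times n}$ of codimension
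\[
\sum_{i,j=1}^p\max\{\lambda_i+\lambda_j-k,\,0\}.
\]
In particular, $\Ind(A+\epsilon B)$ takes every value from $m$ to $2m$ as $B$ varies.
\end{theorem}

\begin{proof}
Condition (iv) of Theorem \ref{thm:exist} is invariant under real similarity. So let $A=\diag(C,N_0)$, with $C$ nonsingular and $N_0=\diag(J_{\lambda_1},\dots,J_{\lambda_p})$. If $B_4$ is the lower right block of $B$, the Schur complement in $(A+\epsilon B)^k$ is $\epsilon\sum_{i=1}^kN_0^{k-i}B_4N_0^{i-1}$. By \eqref{eq:schur}, the required codimension is the rank of this linear function of $B_4$. It acts separately on each $\lambda_i\times\lambda_j$ block.

Identify the $a\times b$ matrices with $\R[x,y]/(x^a,y^b)$, so that left multiplication by $J_a$ is $x$ and right multiplication by $J_b$ is $y$. The map becomes multiplication by $h_{k-1}$, where $h_l=\sum_{u+v=l}x^uy^v$. Since $a,b\le k$, we have $xh_l=yh_l=h_{l+1}$ for $l\ge k-1$. The range is therefore spanned by the $h_l$ with $l\ge k-1$. These have distinct degrees and are nonzero exactly for $l\le a+b-2$. So the rank is $\max\{a+b-k,0\}$.

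The codimension decreases strictly for $m\le k\le2m$, and $B=O$ has index $m$. This gives the last claim.
\end{proof}

\section{Dual core-EP staircase decomposition}

From now on there is a single dual unit. Let $\Ot$ be the ring of real convergent power series in $t$. It is a discrete valuation ring, and we identify $\D_d$ with $\Ot/(t^{d+1})$. For $\wh A=\sum_{i=0}^d\epsilon^iA_i$ we write $\wh A(t)=\sum_{i=0}^dt^iA_i$. Reduction from $\D_D$ to $\D_d$, where $D\ge d$, is called \emph{truncation}.

\begin{definition}\label{def:int}
A matrix $\wh A\in\D_d^{n\times n}$ is \emph{$k$-integrable} if there is an analytic family $A(t)=\wh A(t)+O(t^{d+1})$ such that $\Ind(A(t))\le k$ and $A(t)^{\ep}$ is analytic at $t=0$.
\end{definition}

By Theorem \ref{thm:exist}(ii), the task is to correct a matrix whose $k$-th power vanishes to high order into one whose $k$-th power is exactly zero. The analogous approximation problem for the operator norm is classical \cite{AS,He}; we use no result from it. Our tool is the deadbeat feedback construction of control theory, which is well known over a field (see \cite{VD}). We need a version over a graded local ring. The grading is what brings the correction back to integral powers of $t$.

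Fix $k\ge1$, put $t=\tau^k$, and let $\Ot'=\bigoplus_{i=0}^{k-1}\tau^i\Ot$ be the ring of convergent power series in $\tau$. We grade $\Ot'$ and $\Ot'[\tau^{-1}]$ by the exponent of $\tau$ modulo $k$. All gradings below are by $\mathbb Z/k\mathbb Z$.

\begin{lemma}\label{lem:feedback}
Let $M$ be a graded $\Ot'$-module that is free of finite rank, let $L$ be a graded submodule, and let $T:M\to M$ be linear and homogeneous of degree $\gamma$. If
\[
M=L+TL+\dots+T^{j-1}L,
\]
then there is a linear map $F:M\to L$, homogeneous of degree $\gamma$, such that $(T+F)^j=0$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the module $M$ is zero and there is nothing to prove. Let $j\ge1$, and put
\[
M'=\sum_{i=0}^{j-2}T^iL,\qquad C=\{v\in M:Tv\in L\}.
\]
Since $M=L+TM'$, each $v\in M$ satisfies $Tv\in L+Tv'$ for some $v'\in M'$. Hence $M=M'+C$.

The submodule $C$ is graded. Choose homogeneous elements of $C$ whose residues form a basis of the image of $C$ in $M/\tau M$. Complete them by homogeneous elements of $M$ whose residues give a basis of $M/\tau M$. By Nakayama's lemma, all these elements form a basis of $M$. This yields a graded splitting $M=P\oplus Q$ into free modules, with
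\[
P\subseteq C\subseteq P+\tau M .
\]
Thus $M=M'+P+\tau M$, and Nakayama's lemma gives $M=M'+P$. Let $\pi$ be the projection onto $Q$ along $P$. Then $Q=\pi M'$.

The map $T-T\pi=T(1-\pi)$ takes values in $L$, because $P\subseteq C$. Hence $L+TY=L+T\pi Y$ for every submodule $Y$. Repeated use of this identity gives $M'=\sum_{i=0}^{j-2}(T\pi)^iL$. Put $T'=\pi T|_Q$. Since $\pi(T\pi)=T'\pi$, we obtain
\[
Q=\sum_{i=0}^{j-2}(T')^i\,\pi L .
\]
By induction there is $F':Q\to\pi L$ of degree $\gamma$ with $(T'+F')^{j-1}=0$. As $Q$ has a homogeneous basis, $F'$ lifts to a map $F'':Q\to L$ of degree $\gamma$ with $\pi F''=F'$. Define
\[
F=F''\pi-T(1-\pi).
\]
This map has degree $\gamma$ and takes values in $L$. Moreover, $T+F=(T+F'')\pi$, so $\pi(T+F)=(T'+F')\pi$. It follows that $\pi(T+F)^{j-1}=0$, and therefore
\[
(T+F)^j=(T+F'')\,\pi\,(T+F)^{j-1}=0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lift}
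Let $s\ge1$, and let $N(t)\in\Ot^{q\times q}$ satisfy $N(t)^k\equiv O\pmod{t^s}$. Then there is $N_*(t)\in\Ot^{q\times q}$ with
\[
N_*(t)^k=O,\qquad N_*(t)\equiv N(t)\pmod{t^{\lceil s/k\rceil}} .
\]
\end{lemma}

\begin{proof}
Let $L=(\Ot')^q$, and let $T=\tau^{-s}N(t)$ act on $\Ot'[\tau^{-1}]^q$. This map is homogeneous of degree $-s$, and $T^k=t^{-s}N(t)^k$ maps $L$ into $L$. Hence
\[
M=L+TL+\dots+T^{k-1}L
\]
is invariant under $T$. It is graded, finitely generated and torsion-free, so it is free. Lemma \ref{lem:feedback} provides $F:M\to L$ of degree $-s$ with $(T+F)^k=0$.

Since $L\subseteq M\subseteq\tau^{-(k-1)s}L$, the map $F$ is multiplication by a matrix with entries in $\Ot'$, all homogeneous of degree $-s$. The entries of $\tau^sF$ thus have degree $0$, which means that they lie in $\Ot$. They are divisible by $\tau^s$, and hence by $t^{\lceil s/k\rceil}$. Take $N_*(t)=N(t)+\tau^sF=\tau^s(T+F)$.
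\end{proof}

The next theorem shows that every dual core-EP inverse over $\D_D$ is, to its full order, the Taylor polynomial of a real core-EP inverse. The price is a correction of the matrix itself beyond order $\lfloor D/k\rfloor$.

\begin{theorem}\label{thm:realize}
Suppose that $\wh A\in\D_D^{n\times n}$ has standard part $A$ and has a $k$-DCEPGI. Then there is an analytic family $A(t)$ such that $\Ind(A(t))\le k$, the inverse $A(t)^{\ep}$ is analytic, and
\[
A(t)=\wh A(t)+O\big(t^{\lfloor D/k\rfloor+1}\big),\qquad A(t)^{\ep}=\wh A^{\ep}(t)+O\big(t^{D+1}\big).
\]
\end{theorem}

\begin{proof}
Write $\wh A$ as in \eqref{eq:dec}. By Theorem \ref{thm:exist}, $\wh N(t)^k\equiv O\pmod{t^{D+1}}$. Since $\lceil(D+1)/k\rceil=\lfloor D/k\rfloor+1$, Lemma \ref{lem:lift} gives $N_*(t)$ with $N_*(t)^k=O$ and $N_*(t)\equiv\wh N(t)\pmod{t^{\lfloor D/k\rfloor+1}}$. The family
\begin{equation}\label{eq:U}
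U(t)=\wh U(t)\big(\wh U(t)^T\wh U(t)\big)^{-1/2}
\end{equation}
is analytic and orthogonal, and it agrees with $\wh U(t)$ modulo $t^{D+1}$. Put
\begin{equation}\label{eq:family}
A(t)=U(t)\begin{bmatrix}\wh T_1(t)&\wh T_2(t)\\O&N_*(t)\end{bmatrix}U(t)^T .
\end{equation}
This family has the required expansion. By Lemma \ref{lem:block} over $\R$, its index is at most $k$ and $A(t)^{\ep}=U(t)\diag(\wh T_1(t)^{-1},O)U(t)^T$. The last expression is analytic and reduces to $\wh A^{\ep}$ modulo $t^{D+1}$.
\end{proof}

We are ready for the main result.

\begin{theorem}[Dual core-EP staircase decomposition]\label{thm:main}
Consider $\wh A\in\D_d^{n\times n}$ with standard part $A$, and let $k\ge m$. The statements below are equivalent:
\begin{enumerate}[\rm(i)]
\item $\wh A$ is the truncation of a matrix over $\D_{kd}$ that has a $k$-DCEPGI;
\item there is a unitary $\wh V\in\D_d^{n\times n}$ such that
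\begin{equation}\label{eq:stair}
\wh V^T\wh A\wh V=\begin{bmatrix}\wh T&*&*&\cdots&*\\O&O&*&\cdots&*\\O&O&O&\ddots&\vdots\\ \vdots&\vdots&&\ddots&*\\O&O&\cdots&O&O\end{bmatrix},
\end{equation}
where $\wh T$ is invertible and is followed on the diagonal by $k$ square zero blocks, some possibly empty;
\item $\wh A$ is $k$-integrable;
\item there is a family $A(t)=\wh A(t)+o(t^d)$ of class $C^{kd}$ such that $\Ind(A(t))\le k$ and $A(t)^{\ep}$ is bounded.
\end{enumerate}
When they hold, $\wh A$ has a $k$-DCEPGI, and $A(t)^{\ep}=\wh A^{\ep}(t)+O(t^{d+1})$ for every family as in Definition \ref{def:int}.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Apply the proof of Theorem \ref{thm:realize} to the given extension, with $D=kd$. The family \eqref{eq:family} reduces to $\wh A$ modulo $t^{d+1}$.

Let $K_j$ be the kernel of $N_*(t)^j$ on $\Ot^{n-r}$. Then $0=K_0\subseteq\dots\subseteq K_k=\Ot^{n-r}$ and $N_*(t)K_j\subseteq K_{j-1}$. Each quotient $K_j/K_{j-1}$ is finitely generated and torsion-free, hence free. So $\Ot^{n-r}$ has a basis whose initial segments are bases of the $K_j$. Its vectors are independent at $t=0$. The Gram--Schmidt process therefore turns it into an analytic orthogonal matrix $Q(t)$ whose columns have the same property.

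The matrix $Q(t)^TN_*(t)Q(t)$ is strictly block upper triangular with $k$ diagonal blocks. Take for $\wh V$ the reduction of $U(t)\diag(I,Q(t))$ modulo $t^{d+1}$.

(ii)$\Rightarrow$(iii): Let $\wh Y$ be the matrix in \eqref{eq:stair}. Lift $\wh V$ to an analytic orthogonal family $V(t)$ as in \eqref{eq:U}, and put $A(t)=V(t)\wh Y(t)V(t)^T$. The polynomial matrix $\wh Y(t)$ has the same zero blocks as $\wh Y$, so the $k$-th power of its lower right part vanishes. By Lemma \ref{lem:block}, $\Ind(A(t))\le k$ and $A(t)^{\ep}$ is analytic.

(iii)$\Rightarrow$(iv): This is immediate.

(iv)$\Rightarrow$(i): By Lemma \ref{lem:bounded}, $\rank(A(t)^k)=r$. With $U$ from \eqref{eq:real}, the leading $r\times r$ block of $U^TA(t)^kU$ is invertible. Its Schur complement therefore vanishes identically.

Let $\wh A'\in\D_{kd}^{n\times n}$ be the Taylor polynomial of $A(t)$ of degree $kd$. It truncates to $\wh A$. Taking Taylor polynomials respects sums, products and inverses, so the Schur complement in $U^T(\wh A')^kU$ is zero. By \eqref{eq:schur} and Theorem \ref{thm:exist}(iv), $\wh A'$ has a $k$-DCEPGI.

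Finally, for a family as in Definition \ref{def:int}, the pair $A(t),A(t)^{\ep}$ satisfies \eqref{eq:cep} over $\Ot$. Reduce modulo $t^{d+1}$ and use the uniqueness in Theorem \ref{thm:exist}.
\end{proof}

\section{Relations with the core-EP inverse of real matrices}

We now determine, for each standard part, how far the order $kd$ in Theorem \ref{thm:main} can be lowered. The negative half holds against all real families, whatever their smoothness or index.

\begin{theorem}\label{thm:sharp}
Let $k\ge m$ and $d\ge1$.
\begin{enumerate}[\rm(a)]
\item Suppose that all Jordan blocks of $A$ at zero have size $k$. Then every $\wh A\in\D_d^{n\times n}$ with standard part $A$ that has a $k$-DCEPGI is $k$-integrable.
\item Suppose that some Jordan block of $A$ at zero has size less than $k$. Then there is a matrix over $\D_{kd-1}$ with standard part $A$ that has a $k$-DCEPGI, and whose truncation $\wh A\in\D_d^{n\times n}$ has the following property. For every family $A(t)=\wh A(t)+o(t^d)$, the inverse $A(t)^{\ep}$ is unbounded as $t\to0$.
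\end{enumerate}
Consequently, the least order $D\geq d$ that can replace $kd$ in Theorem \ref{thm:main}(i), for all matrices with standard part $A$, is $d$ in case {\rm(a)} and $kd$ in case {\rm(b)}.
\end{theorem}

\begin{proof}
(a) Use \eqref{eq:dec}, where $\wh N^k=O$. By hypothesis there are real vectors $v_1,\dots,v_p$ such that the vectors $N^iv_j$, with $0\le i<k$ and $1\le j\le p$, form a basis of $\R^{n-r}$. The vectors $\wh N^iv_j$ then form a basis of $\D_d^{n-r}$. Since $\wh N^k=O$, the matrix of $\wh N$ in the second basis equals the matrix of $N$ in the first. Hence $\wh N=\wh PN\wh P^{-1}$ for an invertible $\wh P$. Now use \eqref{eq:family} with $N_*(t)=\wh P(t)N\wh P(t)^{-1}$.

(b) Write $A=P\diag(C,J_a,N_1)P^{-1}$, where $1\le a<k$, the matrix $C\in\R^{r\times r}$ is nonsingular, and $N_1^k=O$. Consider the numbers
\[
\mu_j=\exp\big(\pi\mathrm{i}\,(2j-a-1)/k\big),\qquad j=1,\dots,a .
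\]
They are distinct roots of $x^k=(-1)^{a-1}$, and they form a set closed under conjugation. Their sum is
\[
\sigma=\frac{\sin(\pi a/k)}{\sin(\pi/k)}>0 .
\]
Thus $f_t(x)=\prod_j(x-t^d\mu_j)$ has real coefficients and divides $x^k-(-1)^{a-1}t^{kd}$. Let $K(t)$ be its companion matrix, arranged so that $K(0)=J_a$. Then $K(t)^k=(-1)^{a-1}t^{kd}I$. Put
\[
A_*(t)=P\diag\big(C,K(t),N_1\big)P^{-1}.
\]
Modulo $t^{kd}$, the $k$-th power of $A_*(t)$ is $P\diag(C^k,O,O)P^{-1}$. By Theorem \ref{thm:exist}(iv), the reduction of $A_*(t)$ to $\D_{kd-1}$ has a $k$-DCEPGI. Since $k\ge2$, we have $kd-1\ge d$. Let $\wh A$ be the truncation to $\D_d$.

Choose $\rho>0$ smaller than the moduli of the nonzero eigenvalues of $A$. For $M$ near $A$, the sum of the eigenvalues of $M$ in the disc $|z|<\rho$ is
\[
\theta(M)=\frac1{2\pi\mathrm{i}}\oint_{|z|=\rho}z\operatorname{tr}(zI-M)^{-1}\,dz .
\]
This function is analytic, hence Lipschitz, near $A$, and $\theta(A_*(t))=\sigma t^d$. If $A(t)=\wh A(t)+o(t^d)$, then $A(t)-A_*(t)=o(t^d)$, so
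\[
\theta(A(t))=\sigma t^d+o(t^d).
\]
If $A(t)^{\ep}$ were bounded, Lemma \ref{lem:bounded} would give $\theta(A(t))=0$, a contradiction.

For the last assertion, note that having a $k$-DCEPGI is preserved by truncation. So the matrix in (b) rules out every order $D$ with $d\le D<kd$. Conversely, a $k$-integrable matrix has extensions with a $k$-DCEPGI of every order, namely the Taylor polynomials of its family.
\end{proof}

In the setting of \cite{SST}, where $d=1$ and $k=m$, we obtain the following.

\begin{corollary}\label{cor:first}
Let $B\in\R^{n\times n}$. The statements below are equivalent:
\begin{enumerate}[\rm(i)]
\item there is an analytic family with $A(0)=A$ and $A'(0)=B$ that has constant index $m$ and an analytic core-EP inverse;
\item for some real $B_2,\dots,B_m$, the matrix $A+\epsilon B+\sum_{i=2}^m\epsilon^iB_i$ over $\D_m$ satisfies condition {\rm(iii)} of Theorem \ref{thm:exist} with $k=m$.
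\end{enumerate}
In that case, the DCEPGI of $A+\epsilon B$ is $A^{\ep}+\epsilon\,\frac{d}{dt}A(t)^{\ep}\big|_{t=0}$. The condition of Theorem \ref{thm:SST} implies {\rm(i)} for all $B$ if and only if the Jordan blocks of $A$ at zero all have the same size.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:exist}, \ref{thm:main} and \ref{thm:sharp}. It remains only to see that a family as in Definition \ref{def:int} with $k=m$ has index exactly $m$. This follows from
\[
\rank(A(t)^{m-1})\ge\rank(A^{m-1})>r=\rank(A(t)^m).\qedhere
\]
\end{proof}

\begin{example}
Let $m\ge2$, $A=\diag(J_m,0)$ and $B=\diag(O,1)$. Then $(A+tB)^m=t^mB$, so $A+\epsilon B$ has the $m$-DCEPGI $O$ over each of $\D_1,\dots,\D_{m-1}$. However, any family $A+tB+o(t)$ has trace $t+o(t)$ and so is not nilpotent for $t\ne0$. By Lemma \ref{lem:bounded}, its core-EP inverse is unbounded. The obstruction first appears at order $m$.
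\end{example}

The extra unknowns $B_2,\dots,B_m$ in Corollary \ref{cor:first} have a reason. The last example shows that the set of admissible $B$ need not be closed. In general, therefore, no polynomial identities in $B$ alone, such as the one in Theorem \ref{thm:SST}, can describe it.

\begin{example}
Let $A=\diag(J_3,A_0)$ and $B_\eta=\diag(O,C_\eta)$, where
\[
A_0=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\qquad C_\eta=\begin{bmatrix}1&0&0\\0&1&\eta\\0&0&-2\end{bmatrix}.
\]
Here $m=3$ and $r=0$. For $\eta\ne0$, the matrix
\[
\begin{bmatrix}t&1&0\\-3t^2&t&\eta t\\8t^2/\eta&0&-2t\end{bmatrix}=A_0+tC_\eta+O(t^2)
\]
has characteristic polynomial $x^3$. Hence $A+\epsilon B_\eta$ is $3$-integrable.

Suppose that the same were true for $\eta=0$, with family $A(t)$. Then $A(t)^3=O$ by Lemma \ref{lem:bounded}. The matrix $P(t)$ with columns $A(t)^2e_3,\ A(t)e_3,\ e_3,\ e_4,\ e_5,\ e_6$ equals $I+O(t^2)$, and its first three columns span an invariant subspace of $A(t)$. So the lower right block of $P(t)^{-1}A(t)P(t)$ is a nilpotent analytic family $A_0+tC_0+O(t^2)$. Let $c$ be the coefficient of $t^2$ in its $(2,1)$ entry. The sum of its principal $2\times2$ minors is $-(c+3)t^2+O(t^3)$, and its determinant is $2(c-1)t^3+O(t^4)$. These cannot both vanish. Thus $A+\epsilon B_0$ is not $3$-integrable.
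\end{example}

\section{Conclusion}

We have extended the existence theorem for the dual core-EP inverse to all exponents and all dual algebras, with the sharp bound $(d+1)m$ for the least exponent. For one dual unit, solvability for an extension of order $kd$ is equivalent to a staircase decomposition of order $d$, and to realization by an analytic family with index at most $k$ and analytic core-EP inverse. The least sufficient order was found for every singular standard part.

Two problems remain open here.
\begin{itemize}
\item Sections 4 and 5 concern a single dual unit, and Lemma \ref{lem:lift} relies on $\Ot$ being a discrete valuation ring. What order is needed for families that depend on several parameters?
\item Theorem \ref{thm:codim} counts the conditions for existence over $\D_1$. What is the dimension of the corresponding algebraic set over $\D_d$ for $d\ge2$?
\end{itemize}

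\end{document}
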